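# Under-Parameterized Double Descent Follows from a Geometric Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Sonthalia computed the risk of ridge regression on a rank-one signal with Gaussian input noise. They showed that it peaks at the aspect ratio $c=1/(1+\mu^2)$, inside the under-parameterized regime. We give a short proof that uses only rotation invariance and moments of chi variables. In a suitable basis the estimator is close to a geometric sequence. Summing its squares gives the risk, and the peak is where it decays most slowly. The argument covers both parameter regimes at once and gives an explicit error bound.

## 1 Introduction

In the standard picture of double descent, the risk is largest when the dimension $d$ equals the sample size $n$ [1, 2]. Li and Sonthalia [3] found that a ridge penalty $\mu^2$ can move this peak to $n=(1+\mu^2)d$. Their main result is a formula for the risk, together with the location of its maximum [3, Theorems 1 and 2].

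Their derivation expands a perturbed pseudoinverse and estimates the resulting quadratic forms with the Marchenko–Pastur law. It takes twenty-one lemmas, after which the peak is found by computing two derivatives with computer algebra. We replace this with one lemma, proved from scratch, which says that *a certain Gaussian least squares problem is almost solved by the vector $(1,-q,q^2,\dots)$.*

**Contributions.**

- **The risk formula.** We prove it without eigenvalue distributions, Stieltjes transforms or pseudoinverse identities (Theorem 1). At the signal strength used for the peak, the error improves from $o(1/d)$ to $O(d^{-3/2})$.
- **The peak.** Its location can be read from the equation defining $q$, with no differentiation. It is the only local maximum of the limiting curve (Theorem 2). The peak in the norm of the estimator follows as well (Theorem 3).
- **The remainder.** The error $o(1/d)$ stated in [3] is correct whenever the training signal grows, however slowly. For a signal of fixed size a term of order $1/d$ is missing, and we compute it (Proposition 1). The theorems do not depend on this computation.
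- **The mixture model.** We also give a short proof for the second example of [3] (Theorem 4).

**Organization.** Section 2 discusses earlier proofs and the origin of our tools. Section 3 states the lemma. Sections 4 and 5 treat the two models. Appendix A proves the lemma and the theorems, and Appendix B proves Proposition 1.

## 2 Prior Work on the Risk Formula

Sonthalia and Nadakuditi [4] obtained the case $\mu=0$ using Meyer's pseudoinverse formulas [5]. The proof in [3] applies their method to a noise matrix augmented by $\mu I$. Kausik, Srivastava and Sonthalia [6] extend the unregularized analysis to higher rank, and J. Li and Sonthalia [7, 8] study further spiked regression models. We know of no earlier proof of the regularized formula by a different method. From this line of work we keep only the bias–variance decomposition of [4].

| Task | Proof in [3] | This paper |
|---|---|---|
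| Solve for the estimator | Pseudoinverse expansion | One matrix–vector product |
| Estimate random terms | Six forms, using the Marchenko–Pastur transform and its derivative | One test vector |
| Locate the peak | Two symbolic derivatives | Minimum of $t+1/t$ |

**Bidiagonal models.** The reduction of a Gaussian matrix to bidiagonal form is classical [9, 10], as is reading limits from an almost constant tridiagonal matrix [11]. Bloemendal and Virág [12] use the reduction for spiked matrices. The work closest to ours in method is that of Deift and Trogdon [13] and Paquette and Trogdon [14], who use it to obtain geometric convergence rates for the conjugate gradient algorithm on Wishart matrices.

Separating one column, as we do in Appendix A.2, is the usual leave-one-out (Sherman–Morrison) step. The limiting values in Lemma 1 are also classical, since $1/s$ is a Marchenko–Pastur Stieltjes transform [15]. Quoting that law would not suffice, because the theorem concerns expectations at order $1/d$. Our test vector gives the values and the rates together.

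## 3 A Geometric Sequence Solves the Noise Problem

Fix $\mu\ge0$. Throughout, $d\to\infty$ while $c=d/n$ stays in a compact interval $\mathcal I\subset(0,\infty)$. If $\mu=0$, we require $\mathcal I\subset(0,1)$. Define $q\in(0,1)$ by

$$q+\frac1q=\frac1{\sqrt c}+(1+\mu^2)\sqrt c. \tag{1}$$

The right side exceeds $2$ on $\mathcal I$, so $q$ exists and stays away from $0$ and $1$. Put

$$\kappa=\frac1{q\sqrt c},\qquad s=\kappa-1,\qquad \nu=\frac1{1-q^2}.$$

We write $Z=O_*(t)$ if, for each $p<\infty$, we have $\|Z\|_{L^p}\le C_pt$ for all large $d$. By Hölder's inequality these bounds can be multiplied. In Sections 3 and 4 and their proofs, constants depend only on $\mu$, $\mathcal I$ and $p$.

Let $B\in\mathbb R^{d\times(n-1)}$ have independent $\mathcal N(0,1/d)$ entries, and let $J=BB^T+\mu^2I$. This matrix is almost surely positive definite. For a unit vector $e$, let $x$ minimize $x^TJx$ subject to $e^Tx=1$, and let $S$ be the minimum. Equivalently,

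$$Jx=Se,\qquad e^Tx=1. \tag{2}$$

**Lemma 1.** *For any fixed unit vector $e$,*

$$\|x\|^2=\nu+O_*(d^{-1/2}),\qquad S=s+O_*(d^{-1/2}),\qquad \mathbb ES=s+O(1/d).$$

The reason is that, in a suitable basis, $J$ is tridiagonal and its first rows are almost deterministic. Equation (2) becomes a recurrence whose decaying solution is $(-q)^{i-1}$, and $\nu=1+q^2+q^4+\cdots$.

## 4 Rank-One Signal with Input Noise

### 4.1 Model Assumptions

We use the model of [3].

**Assumption 1.** The signals are $X_{trn}=\sigma uv_{trn}^T\in\mathbb R^{d\times n}$ and $X_{tst}=\sigma_{tst}uv_{tst}^T\in\mathbb R^{d\times n_{tst}}$, where $u,v_{trn},v_{tst}$ are unit vectors and $\sigma,\sigma_{tst}\ge0$.

**Assumption 2.** The noise matrices $A_{trn}$ and $A_{tst}$ are independent and have independent $\mathcal N(0,1/d)$ entries.

For $\beta\in\mathbb R^{d\times k}$, the estimator and its risk are

$$W_{opt}=\operatorname*{argmin}_W\ \|\beta^TX_{trn}-W(X_{trn}+A_{trn})\|_F^2+\mu^2\|W\|_F^2,$$

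$$\mathcal R=\frac1{n_{tst}}\,\mathbb E\,\|\beta^TX_{tst}-W_{opt}(X_{tst}+A_{tst})\|_F^2 .$$

Write $\rho=\sigma_{tst}^2/n_{tst}$ and $\Lambda=\sigma^2+\kappa$. In [3], $\sigma$ is called $\sigma_{trn}$, and it is assumed that $\sigma=O(\sqrt n)$, $\rho=O(1)$ and $\|\beta\|=\Theta(1)$. Theorem 1 needs none of these bounds.

### 4.2 Expected Risk and Peak Location

**Theorem 1 (Generalization Error Formula).** *Under Assumptions 1 and 2, uniformly in $\sigma$, $\rho$ and $c\in\mathcal I$,*

$$\mathcal R=\|\beta^Tu\|^2\left[\frac{\rho\kappa^2}{\Lambda^2}+\frac{\sigma^2(\sigma^2+1)\,\nu}{d\,\Lambda^2}+O\!\left(\frac{\rho}{d(1+\sigma^2)}+\frac1{d^{3/2}}\right)\right]. \tag{3}$$

*Sketch.* Rotate the whole signal into one training column $y$. The estimator is then a multiple of the vector $x$ in (2), with $e=y/\|y\|$. By symmetry, the risk involves the other columns only through $S$ and $\|x\|$, which Lemma 1 estimates. The full proof is in Appendix A.2.

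To recover the expression in [3], let

$$T=(1-c+\mu^2c)^2+4\mu^2c^2=(1+c+\mu^2c)^2-4c.$$

By (1), $1+c+\mu^2c=\sqrt c\,(1/q+q)$ and $\sqrt T=\sqrt c\,(1/q-q)$. Hence

$$\frac1\tau:=\frac{2\|\beta^Tu\|}{2+\sigma^2(1+c+\mu^2c-\sqrt T)}=\frac{\kappa\|\beta^Tu\|}{\Lambda},\qquad \frac c2\left(\frac{1+c+\mu^2c}{\sqrt T}-1\right)=\frac{\nu}{\kappa^2}.$$

The main term of (3) is therefore

$$\frac1{\tau^2}\left[\frac{\sigma_{tst}^2}{n_{tst}}+\frac{c\sigma^2(\sigma^2+1)}{2d}\left(\frac{1+c+\mu^2c}{\sqrt T}-1\right)\right].$$

This is the formula of [3, Theorem 1], after restoring a square that was dropped under the radical in the printed definition of $\tau$. The separate formula for $c>1$ in the appendix of [3] has the same radicand $T$, so it is covered too.

For bounded $\rho$ and $\|\beta\|$, the error in (3) is $o(1/d)$ whenever $\sigma\to\infty$. This growth condition is explicit in [6] but not in [3]. The next result settles all remaining cases.

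**Proposition 1 (Exact Remainder).** *Uniformly in $\sigma$, the error term in (3) equals $\rho\,(K+o(1))/d+O(d^{-3/2})$, where*

$$K=\frac{\sigma^2}{\Lambda^2}\left[\nu-1+\frac{2\kappa M}{\Lambda}+\frac{(\sigma^2-2\kappa)(V+2)+(\sigma^2-\kappa)(\sigma^2-5\kappa)}{\Lambda^2}\right],$$

$$M=s\nu^2(1-2q^2)(q^2-1/\kappa),\qquad V=2s^2q^2\nu .$$

Under the hypotheses of [3], the remainder is thus $o(1/d)$ if and only if $\|\beta^Tu\|^2\rho K\to0$. The quantity $\Lambda^4K/\sigma^2$ is a quadratic in $\sigma^2$ with leading coefficient $\nu>0$. So for given $c$ and $\mu$, the correction $K$ is nonzero at all but at most two fixed values of $\sigma>0$.

We now turn to the scaling in which the peak appears.

**Theorem 2 (Under-Parameterized Peak).** *Let $\mu>0$, $\sigma^2=n$ and $\sigma_{tst}^2=n_{tst}$. Then*

$$\mathcal R=\frac{\|\beta^Tu\|^2}{d}\left(\nu(c)+O(d^{-1/2})\right).$$

*The function $\nu$ is strictly increasing for $c<c_*:=1/(1+\mu^2)$ and strictly decreasing for $c>c_*$. Suppose also that $\beta^Tu\ne0$ and that $c_*$ is interior to $\mathcal I$. If $n_d$ maximizes the exact risk over all $n$ with $d/n\in\mathcal I$, then $d/n_d\to c_*$.*

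The maximum computed in the proof of [3, Theorem 2] is that of the leading term. The last assertion transfers it to the exact risk, for which $c$ takes discrete values.

### 4.3 The Peak Occurs Where the Decay Is Slowest

The limiting tridiagonal matrix has diagonal entries $n/d+1+\mu^2$ after the first, and off-diagonal entries $\sqrt{n/d}$. Their ratio is $q+1/q$. By the arithmetic–geometric mean inequality, this ratio is smallest when $n/d=1+\mu^2$. At that point the geometric sequence decays most slowly, so the estimator has the largest norm and passes the most test noise.

**Theorem 3 (Peak in the Norm).** *If $\mu>0$ and $\sigma^2=n$, then*

$$\mathbb E\|W_{opt}\|_F=\|\beta^Tu\|\left(\sqrt{\nu(c)}+O(d^{-1/2})\right).$$

For fixed $\|\beta^Tu\|>0$, the leading term peaks at $c_*$ whether we vary $n$ or $d$. The additional condition on $\mu$ in [3, Theorem 3] is not needed.

## 5 The Mixture Model

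The second example of [3] has training data $X=[A\ \ zv^T]\in\mathbb R^{d\times n}$. Here $A$ has $m=n-k$ independent $\mathcal N(0,I/d)$ columns, $v\sim\mathcal N(0,I_k)$, and $z$ is deterministic with fixed positive norm. The labels are $X^T\beta+\xi$, where $\beta\in\mathbb R^d$ and $\xi\sim\mathcal N(0,I_n)$. The variables $A,v,\xi$ are independent.

For weights $\pi_1,\pi_2>0$ with sum one, the minimum norm least squares estimator $\hat\beta$ has risk

$$\mathcal R_{mix}=\mathbb E\left[\frac{\pi_1}d\|\hat\beta-\beta\|^2+\pi_2\big(z^T(\hat\beta-\beta)\big)^2\right].$$

**Theorem 4 (Mixture Peak, [3, Theorem 4]).** *If $k/n\to\pi_2$ and $d/n\to c\in(0,\infty)\setminus\{\pi_1\}$, then*

$$\mathcal R_{mix}=(1+o(1))\begin{cases}\dfrac{\pi_1c}{\pi_1-c},&c<\pi_1,\\[3mm] \pi_1\left[\dfrac{\pi_1}{c-\pi_1}+\left(1-\dfrac{\pi_1}c\right)\left(\dfrac{\|\beta\|^2}d-\dfrac{(\beta^Tz)^2}{d\|z\|^2}\right)\right],&c>\pi_1.\end{cases}$$

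The proof in Appendix A.4 computes distances from vectors to random subspaces, and again uses no spectral limit.

## 6 Conclusion

The risk formula of Li and Sonthalia and its under-parameterized peak both come from the decay rate $q$ in (1). The proof relies on Gaussian noise, which is the hypothesis of their theorem. It would be interesting to know whether a block bidiagonal reduction treats signals of higher rank as simply.

## A Proofs

We use the following standard facts about a chi variable $\chi_j$ with $j$ degrees of freedom.

- The difference $\chi_j-\sqrt j$ is bounded in each $L^p$, uniformly in $j$, and has mean $O(j^{-1/2})$.
- For each $p$, the ratio $j/\chi_j^2$ is bounded in $L^p$ for large $j$. Also $\mathbb E\chi_j^{-2}=1/(j-2)$ for $j>2$.

### A.1 Proof of Lemma 1

By rotation invariance we may take $e=e_1$. Suppose first that $\mu>0$.

**Step 1: Make $J$ tridiagonal.** Rotate the columns of $B$ so that its first row becomes $(\alpha_1,0,\dots,0)$. Then rotate rows $2,\dots,d$ so that the first column becomes $(\alpha_1,\gamma_1,0,\dots,0)^T$. Each orthogonal map depends only on the row or column being cleared, so the remaining block is again an independent Gaussian matrix. Repeating on that block gives a lower bidiagonal matrix $L$ with independent entries

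$$L_{ii}=\alpha_i\sim\chi_{n-i}/\sqrt d,\qquad L_{i+1,i}=\gamma_i\sim\chi_{d-i}/\sqrt d .$$

We set $\alpha_i$ or $\gamma_i$ to zero when its position lies outside the matrix. In particular, $\gamma_0=\gamma_d=0$.

The row operations fix $e_1$, so replacing $B$ by $L$ changes neither $S$ nor $\|x\|$. Now $J$ is tridiagonal, with

$$J_{ii}=\alpha_i^2+\gamma_{i-1}^2+\mu^2,\qquad J_{i,i+1}=\alpha_i\gamma_i .$$

For every $i\ge1$,

$$\alpha_i-c^{-1/2}\ \text{ and }\ \gamma_i-1\quad\text{are } O_*(i/\sqrt d)\text{ and have mean }O(i/d). \tag{4}$$

For $i\le\min(d,n)/2$ this follows from the first chi fact. For larger $i$ it is trivial, because $i/d$ is bounded below.

**Step 2: Test the geometric sequence.** Let $\bar x\in\mathbb R^d$ have entries $\bar x_i=(-q)^{i-1}$. Then

$$(J\bar x)_i=\bar x_i\left(\alpha_i^2+\gamma_{i-1}^2+\mu^2-q\alpha_i\gamma_i-q^{-1}\alpha_{i-1}\gamma_{i-1}\right).$$

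Replace $\alpha_j$ by $c^{-1/2}$ and $\gamma_j$ by $1$ for all $j\ge1$. By (1), the bracket becomes $s$ when $i=1$ and $0$ when $i\ge2$. By (4), the error in this replacement is $O_*(i^2/\sqrt d)$ and has mean $O(i^2/d)$. Since $\sum_i i^2q^{i-1}$ is bounded,

$$J\bar x=se_1+\varepsilon,\qquad\|\varepsilon\|=O_*(d^{-1/2}),\qquad\|\mathbb E\varepsilon\|=O(1/d).$$

**Step 3: Compare with the solution.** The vector $h=\bar x-x$ is orthogonal to $e_1$, and $Jh=(s-S)e_1+\varepsilon$. Thus

$$\mu^2\|h\|^2\le h^TJh=h^T\varepsilon,$$

so $\|h\|\le\|\varepsilon\|/\mu^2=O_*(d^{-1/2})$. As $\|\bar x\|^2=\nu(1-q^{2d})$, this proves the estimate for $\|x\|^2$. Both estimates for $S$ follow from

$$S=\bar x^TJx=s+x^T\varepsilon=s+\bar x^T\varepsilon+O_*(1/d).$$

**The case $\mu=0$.** Here $q=\sqrt c$, $s=(n-d)/d$ and $\nu-1=d/(n-d)$. The minimization defining $x$ is the regression of the first row of $B$ on the matrix $B_2$ of its other $d-1$ rows. Its squared residual satisfies $dS\sim\chi^2_{n-d}$.

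Given $B_2$, the last $d-1$ coordinates of $x$ have law $\mathcal N(0,(dB_2B_2^T)^{-1})$. So $\|x\|^2-1$ has the law of $\zeta^T(dB_2B_2^T)^{-1}\zeta$, where $\zeta\sim\mathcal N(0,I_{d-1})$ is independent of $B_2$. Since $1/S=e^TJ^{-1}e$, the residual calculation applied to $B_2$ in the direction of $\zeta$ identifies this law as $\chi^2_{d-1}/\chi^2_{n-d+1}$. The chi facts now give all three estimates. ∎

### A.2 Proof of Theorem 1

**Step 1: Solve for $W_{opt}$.** Complete $v_{trn}$ to an orthonormal basis of $\mathbb R^n$. In this basis, $X_{trn}+A_{trn}=[\,y\ \ B\,]$. Here $B$ is as in Section 3, and $y=\sigma u+a$ with $a\sim\mathcal N(0,I/d)$ independent of $B$. The normal equations give

$$W_{opt}=\beta^Tu\,w^T,\qquad (yy^T+J)w=\sigma y .$$

Let $r=\|y\|$ and take $e=y/r$ in (2). Then $(yy^T+J)x=(r^2+S)e$, so

$$w=\frac{\sigma r}{D}\,x,\qquad D=r^2+S. \tag{5}$$

Averaging over the test noise gives

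$$\mathcal R=\|\beta^Tu\|^2\left[\rho\,\mathbb E(1-u^Tw)^2+\frac1d\,\mathbb E\|w\|^2\right]. \tag{6}$$

**Step 2: Average over rotations.** The law of $B$ is rotation invariant. Hence $(S,\|x\|)$ is independent of $y$ and satisfies Lemma 1. Moreover, given $(y,S,\|x\|)$, the vector $x-e$ is uniform on the sphere in $e^\perp$ of squared radius $\|x\|^2-1$.

Put $g=u^Ta\sim\mathcal N(0,1/d)$. Then $r\,u^Te=\sigma+g$ and $r^2(1-(u^Te)^2)=\|a\|^2-g^2$. Splitting $u^Tw$ into its conditional mean and the rest gives

$$\mathbb E(1-u^Tw)^2=\mathbb E\left(1-\frac{\sigma^2+\sigma g}{D}\right)^2+\mathbb E\,\frac{\sigma^2(\|a\|^2-g^2)(\|x\|^2-1)}{(d-1)D^2}. \tag{7}$$

**Step 3: Substitute the limits.** Write

$$D=\Lambda+\delta+2\sigma g,\qquad \delta=\|a\|^2+S-\kappa .$$

By Lemma 1, $\delta=O_*(d^{-1/2})$ and $\mathbb E\delta=O(1/d)$.

Since $\sigma\le r+|g|$, we have $\Lambda\le2r^2+2g^2+\kappa$. We also have $D\ge r^2\ge\|a\|^2-g^2\sim\chi^2_{d-1}/d$. Together these give $\Lambda/D=O_*(1)$. With $\eta=(d\Lambda)^{-1/2}$, it follows that

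$$\frac\Lambda D=1-\frac{\delta+2\sigma g}{D}=1+O_*(\eta). \tag{8}$$

For the variance, use $r^2=\sigma^2+1+O_*(\Lambda\eta)$. Then (5), (8) and Lemma 1 give

$$\|w\|^2=\frac{\sigma^2(\sigma^2+1)\nu}{\Lambda^2}+O_*(d^{-1/2}). \tag{9}$$

For the bias, the last term of (7) is $O(\eta^2)$. In the first term,

$$1-\frac{\sigma^2+\sigma g}{D}=\frac\kappa\Lambda+\ell\,\frac\Lambda D,\qquad \ell=\frac{\sigma^2\delta+\sigma(\sigma^2-\kappa)g}{\Lambda^2}. \tag{10}$$

Here $\ell=O_*(\eta)$ and $\mathbb E\ell=O(\eta^2)$. By (8), both the mean and the second moment of $\ell\Lambda/D$ are $O(\eta^2)$. Therefore

$$\mathbb E(1-u^Tw)^2=\kappa^2/\Lambda^2+O(\eta^2).$$

Substituting this and (9) into (6) proves (3). ∎

### A.3 Proof of Theorems 2 and 3

Setting $\sigma^2=n$ and $\rho=1$ in (3) gives the formula in Theorem 2. Equation (1) can be written as

$$q+\frac1q=\sqrt{1+\mu^2}\left(t+\frac1t\right),\qquad t=\sqrt{c/c_*}.$$

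The right side strictly decreases until $c=c_*$ and strictly increases afterwards. The left side is strictly decreasing in $q\in(0,1)$. So $q$, and with it $\nu=1/(1-q^2)$, strictly increases until $c_*$ and then strictly decreases.

The difference $d\mathcal R/\|\beta^Tu\|^2-\nu(c)$ tends to zero uniformly on the admissible ratios in $\mathcal I$, and these ratios have spacing $O(1/d)$. The maximizers therefore converge to the unique maximizer $c_*$ of the continuous function $\nu$.

Finally, (9) with $\sigma^2=n$ gives $\|w\|=\sqrt\nu+O_*(d^{-1/2})$. Since $\|W_{opt}\|_F=\|\beta^Tu\|\,\|w\|$, Theorem 3 follows. ∎

### A.4 Proof of Theorem 4

Let $G=XX^T=AA^T+\|v\|^2zz^T$, and let $\Pi$ be the orthogonal projection onto $\ker G$. Then $\hat\beta-\beta=-\Pi\beta+G^\dagger X\xi$ and $\Pi z=0$. Hence

$$\mathcal R_{mix}=\frac{\pi_1}d\,\mathbb E\left[\|\Pi\beta\|^2+\operatorname{Tr}G^\dagger\right]+\pi_2\,\mathbb E\,z^TG^\dagger z .$$

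The number $t=z^TG^\dagger z$ satisfies $t=z^TG^\dagger GG^\dagger z\ge\|v\|^2t^2$. Thus $\mathbb Et\le1/(k-2)\to0$.

For the trace we use the negative second moment identity (see [16]). For linearly independent vectors, the trace of the inverse Gram matrix is $\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the distance from the $i$th vector to the span of the others. This is the Schur complement formula for each diagonal entry.

**The case $c<\pi_1$.** For large $d$ we have $\Pi=0$. Rotate $z$ onto the first axis and apply the identity to the rows of $X$. Deleting the last $k$ columns bounds each $\Delta_i^2$ below by a variable with law $\chi^2_{m-d+1}/d$. For $i\ge2$, deleting the first row bounds $\Delta_i^2$ above by a variable with law $\chi^2_{m-d+2}/d$. Therefore

$$\frac{d-1}{m-d}\le\frac1d\,\mathbb E\operatorname{Tr}G^{-1}\le\frac d{m-d-1}.$$

Both bounds tend to $c/(\pi_1-c)$.

**The case $c>\pi_1$.** Apply the identity to the columns of $A$ together with $\|v\|z$. Their Gram matrix has the same nonzero eigenvalues as $G$. For each column of $A$, we have $\Delta_i^2\sim\chi^2_{d-m}/d$. For the last vector, $\Delta_i^2$ is $\|v\|^2\|z\|^2$ times an independent $\mathrm{Beta}(\frac{d-m}2,\frac m2)$ variable, whose reciprocal has mean $\frac{d-2}{d-m-2}$. Hence

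$$\frac1d\,\mathbb E\operatorname{Tr}G^\dagger=\frac m{d-m-2}+O(d^{-2})\longrightarrow\frac{\pi_1}{c-\pi_1}.$$

Finally, $\ker G$ is a uniformly random subspace of $z^\perp$ of dimension $d-1-m$. So

$$\mathbb E\|\Pi\beta\|^2=\left(1-\frac m{d-1}\right)\left(\|\beta\|^2-\frac{(\beta^Tz)^2}{\|z\|^2}\right),$$

which completes the proof. ∎

## B Proof of Proposition 1

**Step 1: Two moments of $S$.** We claim that

$$d\,\mathbb E(S-s)=M+o(1),\qquad d\,\mathbb E(S-s)^2=V+o(1). \tag{11}$$

If $\mu=0$, then $M=0$ and $V=2s$, and (11) follows from $dS\sim\chi^2_{n-d}$.

Let $\mu>0$. Define $S_i$ in the same way as $S$, using the matrix $L$ of Appendix A.1 with its first $i-1$ rows and columns deleted. Then $S_1=S$ and $S_i\ge\mu^2$. Minimizing over all coordinates after the second gives

$$S_i=\mu^2+\min_t\left[(\alpha_i+\gamma_it)^2+t^2S_{i+1}\right]=\mu^2+\frac{\alpha_i^2S_{i+1}}{\gamma_i^2+S_{i+1}}.$$

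The variables $\alpha_i^2,\gamma_i^2,S_{i+1}$ are independent.

Put $M_i=d\,\mathbb E(S_i-s)$ and $V_i=d\,\mathbb E(S_i-s)^2$. Steps 2 and 3 of Appendix A.1 apply to $S_i$ with the indices in (4) shifted. They give $S_i-s=O_*(d^{-1/2})$ for each fixed $i$. They also bound $|M_i|$ and $V_i$, for large $d$, by a fixed polynomial in $i$.

Fix $i$ and expand the recursion to second order about $(\alpha_i^2,\gamma_i^2,S_{i+1})=(1/c,1,s)$. By (1), its value there is $s$. Its gradient is $(s/\kappa,\,-sq^2,\,q^2)$, and its unmixed second derivatives are $(0,\,2sq^2/\kappa,\,-2q^2/\kappa)$. The denominator stays above $\min(\mu^2,\kappa)$ along the segment of expansion, so the remainder is $O_*(d^{-3/2})$. The mixed terms have mean $O(d^{-2})$ by independence.

Both $\alpha_i^2-1/c$ and $\gamma_i^2-1$ have mean $-i/d$. Their second moments are $(2/c+o(1))/d$ and $(2+o(1))/d$, respectively. Using $c\kappa^2q^2=1$, we obtain

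$$V_i=q^4V_{i+1}+2s^2q^2(1+q^2)+o(1),$$

$$M_i=q^2M_{i+1}+i\,s\left(q^2-\frac1\kappa\right)+\frac{q^2(2s-V_{i+1})}\kappa+o(1).$$

Iterate these relations $j$ times, let $d\to\infty$, and then let $j\to\infty$. The terminal terms vanish because of the polynomial bounds. This gives $V_i=V+o(1)$ for each $i$, and then

$$M_1=s\nu^2\left(q^2-\frac1\kappa\right)+\frac{q^2\nu(2s-V)}\kappa+o(1)=M+o(1).$$

The last equality uses $2s-V=2s\nu(1-\kappa q^2)$. This proves (11).

**Step 2: Keep one more term in the bias.** Since $S$ is independent of $a$, (11) gives

$$d\,\mathbb E\delta=M+o(1),\qquad d\,\mathbb E\delta^2=V+2+o(1),\qquad d\,\mathbb Eg^2=1,\qquad\mathbb E[\delta g]=0.$$

By (8), uniformly in $\sigma$,

$$\ell\,\frac\Lambda D=\ell-\frac{\ell(\delta+2\sigma g)}\Lambda+O_*(d^{-3/2}).$$

Insert this into (10) and (7). Up to $o(1)$, the quantity $d\left[\mathbb E(1-u^Tw)^2-\kappa^2/\Lambda^2\right]$ equals

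$$\frac{2\kappa}\Lambda\left[\frac{\sigma^2M}{\Lambda^2}-\frac{\sigma^2(V+2)+2\sigma^2(\sigma^2-\kappa)}{\Lambda^3}\right]+\frac{\sigma^4(V+2)+\sigma^2(\sigma^2-\kappa)^2}{\Lambda^4}+\frac{\sigma^2(\nu-1)}{\Lambda^2}.$$

Collecting terms gives $K$. Together with (6) and (9), this proves the proposition. ∎
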